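# The Worst-Case Efficiency of Power-Based Tuning against Log-Concave and Unimodal Bumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Doksum and Schafer choose the window of a local linear test at $x_0$ by maximizing its efficacy against a shrinking bump $\gamma W((x-x_0)/\theta)$. We ask what efficiency, or fraction of the largest possible squared efficacy, such tuning can guarantee over a class of shapes. We extend their first order limit to all square integrable $W$ on $[-1,1]$, correct their bound on the optimal bandwidth, and show that the efficiency is at most $1/2$ when $W\ge0$.

We then give a kernel which, tuned over an asymmetric window and the position of its apex, has efficiency at least $0.9487$ for every log-concave $W$. No kernel tuned in this way guarantees more than $0.9513$.

Finally we treat arbitrary designs and all unimodal bumps that peak at $x_0$ and cover at most $N$ design points on each side, where $N\to\infty$ and $N=o(n)$. We find, with its exact constant, the best efficiency that any $M$ linear statistics can guarantee, for $M\to\infty$ with $M=N^{o(1)}$, apart from a sequence of transition orders. It is asymptotic to $\sqrt{8r/\log N}$ when $(\log N)^{(r+1)/2}\ll M\ll(\log N)^{(r+2)/2}$, $r=1,2,\dots$. Bandwidth selection with an explicit kernel attains the step $r=1$.

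## 1 Introduction. Local Tests and Their Efficiency.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y=\mu(X)+\epsilon$ and $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. The hypothesis is that $\mu$ is constant, and power is wanted near a given point $x_0$. Doksum and Schafer (2006), hereafter DS, study the horizontal Pitman alternatives

$$\mu(x)=\mu_0+\gamma W\Big(\frac{x-x_0}{\theta}\Big),\qquad \theta\to0,\quad n\theta\to\infty,\quad \frac{\gamma\|W\|\sqrt{n\theta f(x_0)}}{\sigma}=c>0. \tag{1}$$

In this model we assume that $W$ is a nonzero element of $L^2(\mathbb R)$ vanishing outside $[-1,1]$. The density $f$ of $X$ is assumed bounded, and continuous and positive at $x_0$.

Put $S=(X-x_0)/\theta$ and $\cos(g,W)=\langle g,W\rangle/(\|g\|\|W\|)$. For a nonzero weight function $g\in L^2$, the sample covariance of $g(S)$ and $Y$ has efficacy

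$$\mathrm{EFF}_n(g)=\frac{\sqrt n\,\mathrm{Cov}(g(S),Y)}{\sigma\,\mathrm{SD}(g(S))}\longrightarrow c\,\cos(g,W). \tag{2}$$

To see the limit, note that $\mathrm E[g_1(S)g_2(S)]=\theta f(x_0)\{\langle g_1,g_2\rangle+o(1)\}$ by dominated convergence, and that $\mathrm Eg(S)=o(\theta^{1/2})$ by approximation with compactly supported functions. The largest limit is $c$, which for normal errors is the efficacy of the Neyman–Pearson test. We call $\cos^2(g,W)$ the *efficiency* of $g$. The efficiency of a family of weights is its supremum over the family.

The main results of DS (Theorems 2.1 and 2.2 and their corollaries) concern local linear slopes on the windows $[x_0-(1-\lambda)h,\ x_0+(1+\lambda)h]$. Under smoothness and moment conditions they give the limiting efficacy for a fixed $W$ and show that the best $h$ has order $\theta$. They give no guarantee that is uniform in $W$, and they do not ask whether another family would do better.

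Theorem 2.1 below removes those conditions. The remaining results give uniform guarantees and show how far they can be improved. In the table, $N$ is the number of design points that the bump may cover on each side of $x_0$, with $N\to\infty$ and $N=o(n)$.

| Bumps | Best local linear window | Guarantee obtained here | Limit on any guarantee |
|---|---|---|---|
| Log-concave | At most $1/2$ for each $W$ | $0.9487$ | $0.9513$, for any kernel with the same three tuning parameters |
| Unimodal, peak at $x_0$ | $O_P(1/\log N)$ in the worst case, for regular random designs | $(1+o(1))\sqrt{8/\log N}$, for every design | The same, for any $o(\log^{3/2}N)$ linear statistics |

Theorem 2.3, our main result, also determines what smaller and larger families can guarantee.

**Remark 1.1: Tuning for power.** Schafer and Doksum (2009) extend the DS calculations to several covariates. Blyth (1993) and Ghosh and Huang (1991) optimize kernels under other power criteria. As in the theorems of DS, our tuning parameter maximizes the true efficacy. Selecting it from the data raises the critical value, a cost studied by Dümbgen and Spokoiny (2001), Armstrong (2015), and Armstrong and Kolesár (2018). Corollary 2.2 includes this cost for unimodal bumps.

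**Remark 1.2: Maximin statistics.** Abelson and Tukey (1963) found the best single contrast against monotone means. Its efficiency has order $1/\log N$, and we use it as a building block. Gastwirth (1966) obtained maximin efficiency $(1+\rho)/2$, under suitable conditions, by adding two extreme statistics with correlation $\rho$. Section 2.2 adapts that idea to a kernel whose window is tuned. Maxima of several contrasts are common in order restricted inference; see Mukerjee, Robertson and Wright (1987). We know of no earlier determination of their best worst-case efficiency as a function of their number.

**Remark 1.3: Related geometry.** In robust optimization, Ben-Tal, El Housni and Goyal (2020) dominate the nonnegative part of the unit ball of $\mathbb R^m$ by a simplex, losing a factor of order $m^{1/4}$. Thomä, Walther and Schiffer (2023) obtain the factor $\{(1+\sqrt m)/2\}^{1/2}$ by adding a constant vector to multiples of the coordinate vectors. Proposition 2.1(a) is the analogue for monotone vectors.

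The sparse random alternatives in our upper bounds resemble priors used by Baraud (2002) and by Wei, Wainwright and Guntuboyina (2019). We also use Turán's partition construction and the deletion method; see Alon and Spencer (2016).

## 2 Maximizing the Guaranteed Efficiency

### 2.1 Local Linear Windows

Write a DS window as $x_0+\theta I$, where $I$ is a compact interval containing $0$, with length $|I|=2h/\theta>0$ and midpoint $m_I$. The local slope corresponds to the weight $\{s-\mathrm E(S\mid S\in I)\}1_I(s)$. Denote its efficacy by $\mathrm{EFF}_n(I)$, and set

$$\psi_I(s)=\sqrt{12}\,|I|^{-3/2}(s-m_I)1_I(s),\qquad e_L(W)=\sup_I\cos^2(\psi_I,W).$$

**Theorem 2.1:** In model (1) the following hold.

(a) $\sup_I|\mathrm{EFF}_n(I)-c\cos(\psi_I,W)|\to0$.

(b) The supremum $e_L(W)$ is positive and attained. Windows that maximize $|\mathrm{EFF}_n|$ to within $o(1)$ satisfy
$$0<\liminf h/\theta\le\limsup h/\theta\le4.$$
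If $W\ge0$, the bound $4$ can be replaced by $3$, and by no smaller number.

(c) If $W\ge0$, then $e_L(W)\le1/2$. Equality holds for $W(s)=s1_{[0,1]}(s)$.

**Proof:**

Part (a) is proved in Lemma 4.1.

Part (b): Call $|\langle\psi_I,W\rangle|$ the score of $I$. It is continuous in the endpoints. It is at most $\|W1_I\|$, so it tends to zero as $|I|\to0$. By Lemma 4.1 it also tends to zero as $|I|\to\infty$.

Suppose all scores vanish. Differentiating $\int_0^L(s-L/2)W(s)\,ds=0$ shows that $L^{-1}\int_0^LW$ is constant, and letting $L\to\infty$ shows that the constant is zero. So $W=0$ on the right half-line, and likewise on the left, a contradiction. Thus the maximum is positive and attained. By (a), the rescaled near-optimal windows are bounded and all their limit points are maximizers.

Let $I$ be a maximizer that is not contained in $[-1,1]$. Its interior cannot contain $[-1,1]$, since shrinking it about its midpoint would then raise the score. After a reflection we may write $I=[l,l+L]$ with $-1\le l\le0$ and $L>\ell:=1-l$. Put $m_0=\int_l^1W$ and $m_1=\int_l^1(s-l)W(s)\,ds$. For $x\ge\ell$, the score of $[l,l+x]$ is

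$$\sqrt{12}\,|m_1-xm_0/2|\,x^{-3/2}. \tag{3}$$

Stationarity at $x=L$ gives $6m_1=Lm_0$, and $m_0\neq0$ because the score is positive. Comparing $x=L$ with $x=\ell$ gives $|y-3|\sqrt y\le2$ for $y=L/\ell$. Hence $y\le4$ and $L\le8$.

Now let $W\ge0$ and suppose $L>6$. The mean of $s$ under $W1_{[l,1]}$ is $l+L/6>0$. The window $[1-L,1]$ has positive weights on all of $[-1,1]$, so its score exceeds $\sqrt{12}L^{-3/2}m_0(L/2-1)$. This is larger than the score $\sqrt{12}L^{-3/2}m_0L/3$ of $I$, a contradiction.

For $W=1_{[-1,1]}$, windows inside $[-1,1]$ score zero. Stationarity gives $L=3\ell$ and efficiency $2\ell/9$, which is largest at $\ell=2$. The maximizers are therefore $[-1,5]$ and $[-5,1]$, for which $h=3\theta$.

Part (c): The positive and negative parts of $\psi_I$ each have squared norm $1/2$. Apply the Cauchy–Schwarz inequality. For equality take $I=[-1,1]$. $\square$

**Remark 2.1:** Part (a) agrees with the efficacy formula in Corollary 2.3 of DS. However, their Theorem 2.2(b) and Corollary 2.3 place the optimal bandwidth at or below $2\theta$. The example $W=1_{[-1,1]}$, with optimum $h=3\theta$ and $\lambda=2/3$, shows that this bound needs correction.

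### 2.2 A Kernel for Log-Concave Bumps

Fix $l\le m\le u$ with $l<u$. Here $[l,u]$ is a window and $m$ is its apex. Define $d(m)=0$ and

$$d(s)=\frac{s-m}{u-m}\quad(s>m),\qquad d(s)=\frac{m-s}{m-l}\quad(s<m),$$

where a zero denominator gives $d(s)=\infty$. A nonzero kernel $K\in L^2(0,\infty)$, with the convention $K(\infty)=0$, gives the weight $K\circ d$. For every nonnegative $F$ with $F(\infty)=0$,

$$\int F(d(s))\,ds=(u-l)\int_0^\infty F(t)\,dt. \tag{4}$$

Let $e_K(W)=\sup_{l,m,u}\cos^2(K\circ d,W)$. Let $b=1.25643\ldots$ be the positive root of $e^b=1+2b$, and put

$$B=1_{[0,1]},\qquad Q(t)=\sqrt{2b}\,e^{-bt},\qquad K_0=B+Q.$$

Both $B$ and $Q$ have norm one, and $\rho:=\langle B,Q\rangle=2\sqrt{2b}/(1+2b)=0.90251\ldots$.

**Theorem 2.2:** Let $W$ range over the nonzero log-concave functions vanishing outside $[-1,1]$.

(a) For every such $W$,
$$e_{K_0}(W)\ge\frac{2\rho}{1+\rho}>0.9487.$$
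This bound is achieved or exceeded by a window that contains all modes of $W$.

(b) For every kernel $K$,
$$\inf_W e_K(W)\le\frac{1+\rho}{2}<0.9513.$$

**Proof:**

Part (a): We tune the kernel so that a multiple of $W$ lies pointwise between $B\circ d$ and $Q\circ d$. Define $t_0\in(0,1)$ and $\kappa>0$ by $Q(t_0)=1$ and $Q(1)=e^{-\kappa}$.

Take $W$ upper semicontinuous with maximum one. For $z\ge0$ let $D(z)$ be the length of the interval $\{W\ge e^{-z}\}$. The function $D$ is concave, continuous, nondecreasing and bounded, and it is positive for $z>0$. In particular $D(z)/D(z+\kappa)\to1$ as $z\to\infty$.

If $D(0)<t_0D(\kappa)$, choose $z$ with $D(z)=t_0D(z+\kappa)$ and let $[l',u']=\{W\ge e^{-z}\}$. Otherwise take $z=0$ and let $[l',u']$ be a subinterval of $\{W=1\}$ of length $t_0D(\kappa)$. In both cases put
$$w=e^zW,\qquad [l,u]=\{w\ge Q(1)\}.$$
Then $w\ge1$ on $[l',u']$, $w\le1$ elsewhere, and $u'-l'=t_0(u-l)$. The numbers $h_+=(u-u')/(1-t_0)$ and $h_-=(l'-l)/(1-t_0)$ add up to $u-l$. Take $m=u-h_+=l+h_-$, so that $u'=m+t_0h_+$ and $l'=m-t_0h_-$.

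Consider $s>m$, and recall that $w$ is continuous in the interior of its support. If $h_+=0$, then $w$ jumps at $u=m$, so $w$, $B\circ d$ and $Q\circ d$ all vanish for $s>m$.

If $h_+>0$, the function $q=\log w-\log(Q\circ d)$ is concave on $(m,\infty)$, with $q(u')=0$ and $q(u)\ge0$. Therefore $q\le0$ on $(m,u']$ and $q\ge0$ on $[u',u]$. Beyond $u$, either $w$ vanishes, or continuity gives $q(u)=0$ and hence $q\le0$. We obtain

$$1\le w\le Q\circ d\ \text{ on }(m,u'],\qquad Q\circ d\le w\le1\ \text{ on }(u',u],\qquad 0\le w\le Q\circ d\ \text{ on }(u,\infty).$$

The same argument applies for $s<m$. Thus $(w-B\circ d)(w-Q\circ d)\le0$ almost everywhere. Integrating and using (4),

$$\langle K_0\circ d,w\rangle\ge\|w\|^2+\rho(u-l)\ge2\|w\|\sqrt{\rho(u-l)}.$$

Since $\|K_0\circ d\|^2=2(1+\rho)(u-l)$, part (a) follows.

Part (b): Let a star denote the decreasing rearrangement of the absolute value on $(0,\infty)$. By (4), $(K\circ d)^*$ is a dilate of $K^*$. We use the Hardy–Littlewood inequality $|\langle g_1,g_2\rangle|\le\langle g_1^*,g_2^*\rangle$.

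Put $\omega=\arccos\rho$. Suppose $e_K$ exceeds $(1+\rho)/2=\cos^2(\omega/2)$ at both $1_{[-1,1]}$ and $e^{-|s|}$. Then $K^*$ makes an angle less than $\omega/2$ with some dilate of $B$, and also with some dilate of $Q$. These two dilates make an angle less than $\omega$. But their cosine has the form $\sqrt{2/x}\,(1-e^{-x})$, whose maximum over $x>0$ is $\rho$, attained at $x=b$. This is a contradiction.

Finally, $e_K$ is dilation invariant and continuous on $L^2\setminus\{0\}$. So $e^{-|s|}$ may be replaced by $e^{-R|s|}1_{[-1,1]}(s)$ with $R\to\infty$. $\square$

By (2) and Theorem 2.1(c), the limiting squared efficacy of the tuned kernel $K_0$ is more than $1.89$ times that of the best DS window, for every log-concave $W$.

### 2.3 Unimodal Bumps and Arbitrary Designs

We now condition on the design and allow the shape of the bump to vary with $n$. Suppose there are at least $N$ design points on each side of $x_0$, and $n\ge2N+2$. Label the $i$th nearest point on each side by $(\pm,i)$, and let $J$ be the set of labels with $i\le N$. The alternatives are $\mu=\mu_0+w$ at the design points, where $w$ vanishes off $J$ and belongs to

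$$\mathcal U_N=\{w\in\mathbb R^J\setminus\{0\}:\ w_{\pm,1}\ge w_{\pm,2}\ge\dots\ge w_{\pm,N}\ge0\}.$$

A contrast $\tilde g\in\mathbb R^n$, meaning a nonzero vector with sum zero, has conditional efficacy $\langle\tilde g,\mu\rangle/(\sigma\|\tilde g\|)$. The largest value is $\Delta=\|\mu-\bar\mu\|/\sigma$, and efficiency is again the squared ratio to the largest value.

Put $\chi=1-2N/n$. Then $\chi\|w\|^2\le\sigma^2\Delta^2\le\|w\|^2$. A contrast whose restriction to $J$ is $g$ therefore has efficiency at most $\cos^2(g,w)/\chi$. Conversely, extend a given $g\in\mathbb R^J$ to the contrast that is constant off $J$. Its squared norm is at most $\|g\|^2/\chi$, so its efficiency is at least $\chi\cos^2(g,w)$.

Hence the best guarantee available from $M$ contrasts lies between $\chi e^*$ and $e^*/\chi$, where

$$e^*=e^*(M,N)=\sup_{g_1,\dots,g_M}\ \inf_{w\in\mathcal U_N}\ \max_{j\le M}\cos^2(g_j,w).$$

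When $N=o(n)$ the two are asymptotically equivalent. This formulation covers every family of linear statistics, invariant to $\mu_0$, whose tuning parameters take $M$ values.

For $t=(\pm,k)\in J$, let $B_t$ be the unit vector equal to $k^{-1/2}$ at the $k$ nearest points on that side, and zero elsewhere. Vectors on opposite sides are orthogonal. On the same side, sizes $j\le k$ give inner product $\sqrt{j/k}$. Define the Abelson–Tukey vector $a$ by

$$a_{\pm,i}=\sqrt i-\sqrt{i-1},\qquad \Lambda=\|a\|^2=\tfrac12\log N+O(1).$$

The estimate of $\Lambda$ is in Lemma 4.3(a). Note that $\langle a,B_t\rangle=1$ for all $t$.

Every $w\in\mathcal U_N$ can be written $w=\sum_t\nu_tB_t$, where $\nu_{\pm,k}=\sqrt k(w_{\pm,k}-w_{\pm,k+1})\ge0$. With $\phi(t)=\langle w,B_t\rangle$,

$$\langle a,w\rangle=\sum_t\nu_t,\qquad \|w\|^2=\sum_t\nu_t\phi(t)\le\langle a,w\rangle\max_t\phi(t). \tag{5}$$

For $0<\eta\le1$, let $\Gamma_\eta\subset J$ consist of the sizes $\min(N,\lfloor(1+\eta)^j\rfloor)$, $j\ge0$, on both sides. It has $O(\Lambda/\eta)$ elements. Each $t=(\pm,k)$ can be rounded to some $t'=(\pm,k')\in\Gamma_\eta$ with $k\le k'\le(1+\eta)k$. Since $w\ge0$,

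$$\phi(t')\ge(1+\eta)^{-1/2}\phi(t). \tag{6}$$

**Proposition 2.1:**

(a) For every $N$ and $w\in\mathcal U_N$,
$$\max_{t\in J}\cos^2(B_t+\Lambda^{-1/2}a,\ w)\ge\frac{2}{1+\sqrt\Lambda}.$$
Restricting $t$ to $\Gamma_\eta$ multiplies this bound by $(1+\eta)^{-1/2}$.

(b) Suppose $f$ is bounded and bounded away from zero on its support, a compact interval with $x_0$ in its interior. Let $N=o(n)$. At $w=a$, the largest efficiency of a local linear slope over all windows containing $x_0$ is $O_P(1/\Lambda)$.

**Proof:**

Part (a): Put $p=\Lambda^{-1/2}$. Then $\|B_t+pa\|^2=2(1+p)$ and $\langle B_t+pa,w\rangle^2\ge4p\,\phi(t)\langle a,w\rangle$. Apply (5) and (6).

Part (b): Let $\tilde g$ be the unit slope contrast of a window with $k$ points. By Lemma 4.2, $\max_i\tilde g_i^2\le\Xi_n/k$, where $\Xi_n=O_P(1)$ does not depend on the window. Any $k$ entries of $a$ sum to at most $\sqrt{2k}$. So $\langle\tilde g,a\rangle^2\le2\Xi_n$, and the efficiency is at most $2\Xi_n/(\chi\Lambda)$. $\square$

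The weights in part (a) come from one kernel and its mirror image. On $J$ they are proportional to cell averages, on the scale of signed ranks and at bandwidth $k$, of
$$K_1(x)=1\{0<x\le1\}+(4\Lambda|x|)^{-1/2}.$$

### 2.4 The Best Family of a Given Size

**Theorem 2.3:**

(a) If $M\to\infty$ and $M=o(\Lambda)$, then $e^*(M,N)\sim2\sqrt M/\Lambda$.

(b) For every $\delta>0$ there is a constant $C$ with the following property. If $N$ and $r$ are positive integers and $p:=\sqrt{r/\Lambda}\le1/C$, then

$$e^*(M,N)\ge(2-\delta)p\quad\text{for } M\ge(C/p)^{r+1},$$

$$e^*(M,N)\le(2+\delta)p\quad\text{for } M\le(Cp)^{-(r+2)}.$$

**Proof:** In the lower bounds we take $\|w\|=1$.

In the upper bounds we may take $g_1,\dots,g_M$ to be nonnegative unit vectors, because $|\langle g,w\rangle|\le\langle|g|,w\rangle$. Write $a=\sum_t\pi_tB_t$ and $\phi_j(t)=\langle g_j,B_t\rangle$. Lemma 4.3(b) gives

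$$\pi_t>0,\qquad\sum_t\pi_t=\Lambda,\qquad\sum_t\pi_t\phi_j(t)^2\le1. \tag{7}$$

*Part (a), lower bound.* Put $\ell=(\log N)/\lfloor M/2\rfloor$, so that $\ell\sim4\Lambda/M\to\infty$, and put $D=\sqrt\ell$. On each side form the overlapping blocks

$$\{k\le N:\ (j-1)\ell-D\le\log k\le j\ell+D\},\qquad 1\le j\le\lfloor M/2\rfloor.$$

For a block $\{k_0,\dots,k_1\}$, define a vector $A$ on its side as follows. It equals $k_0^{-1/2}$ at $i\le k_0$, agrees with $a$ at $k_0<i\le k_1$, and vanishes elsewhere. Then $\langle A,B_t\rangle=1$ for $t$ in the block. By Lemma 4.3(a),

$$\langle A,a\rangle=\|A\|^2\le1+(\ell+2D)/4=(1+o(1))\Lambda/M.$$

Let $v=\max_A\langle A,w\rangle$. Every block has $\nu$-mass at most $v$, and every set $\{k\le N:|\log k-x|\le D\}$ lies in a block. Grouping the indices by their logarithmic distance from $t$ gives

$$\phi(t)\le v\Big(1+2\sum_{i\ge1}e^{-iD/2}\Big)=(1+o(1))v.$$

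By (5), $v\langle a,w\rangle\ge1-o(1)$. Use the family $g=A+M^{-1/2}a$, which has at most $M$ members. Each has $\|g\|^2\le(2+o(1))\Lambda/M$, and one has
$$\langle g,w\rangle^2\ge4M^{-1/2}v\langle a,w\rangle\ge(4-o(1))M^{-1/2}.$$
All error terms are uniform in $w$, so the lower bound follows.

*Part (a), upper bound.* We build a random bump, giving each $B_t$ a smaller coefficient where the family is more sensitive to it. Fix $0<\eta<1/2$. Integrals in this paragraph and the next three are with respect to the probability measure $\bar\pi=\pi/\Lambda$. Put

$$F_j=\sqrt{\Lambda/M}\,\phi_j,\qquad G_j=\{F_j>\eta^2\},\qquad x_j=\Big(M\int_{G_j}F_j^2\Big)^{1/2},\qquad y_j=\Big(M\int_{G_j^c}F_j^2\Big)^{1/2}.$$

By (7), $x_j^2+y_j^2\le1$ and $\bar\pi(G_j)\le1/(M\eta^4)$.

Let $U(t)=\max\{F_j(t)/x_j:\ t\in G_j\}$, with $U(t)=0$ if $t$ lies in no $G_j$. Then $\int U^2\le1$. Set $V=1/(U+\eta)$ and $J_0=\{U\le1/\eta\}$. We have $V\le1/\eta$ everywhere and $V\le\eta$ off $J_0$. Jensen's inequality gives
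$$\int_{J_0}V\ge\frac1{1+\eta}-\eta\ge1-2\eta.$$

Let $\Pi$ be a Poisson process on $J$ with intensity $\zeta=\sqrt M\,V^{-1}1_{J_0}\bar\pi$. Sums over $\Pi$ count multiplicities. It has three properties.

1. The sum $\sum_\Pi V^2$ has mean at least $(1-2\eta)\sqrt M$ and variance at most $\sqrt M/\eta^3$.
2. The function $VF_j1_{G_j^c}$ is bounded by $\eta$. Its $\zeta$-integral is at most $y_j$, and that of its square is at most $1/(\eta\sqrt M)$. By Lemma 4.4 with $q=3$, its sum over $\Pi$ is at most $y_j+3\eta$ for all $j$, except with probability $O(M^{-1/2})$.
3. Since $\zeta(G_j)\le2/(\eta^5\sqrt M)$, the expected number of pairs of points lying in a common $G_j$ is at most $4/\eta^{10}$.

Delete one point from each pair in property 3. This lowers $\sum V^2$ by $O_P(1)$. Let $w=\sum V(t)B_t$, summed over the remaining points. All inner products $\langle B_s,B_t\rangle$ are nonnegative, so $\|w\|^2\ge(1-2\eta-o_P(1))\sqrt M$. At most one remaining point lies in $G_j$, and there $VF_j\le x_j$. Thus, with probability tending to one,

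$$\sqrt{\Lambda/M}\,\langle g_j,w\rangle\le x_j+y_j+3\eta\le\sqrt2+3\eta\qquad\text{for all }j.$$

It follows that $\limsup\Lambda e^*/\sqrt M\le(\sqrt2+3\eta)^2/(1-2\eta)$. Let $\eta\to0$.

*Part (b), preliminaries.* Fix $0<\eta\le1/40$. The constant $C$ will depend only on $\eta$, and we take it large enough that $p\le\eta^2$. Call $s$ and $t$ *close* if $\langle B_s,B_t\rangle>\eta$. Call a set *separated* if no two distinct members are close. By Lemma 4.3(c), every separated set $R$ with $|R|\le r$ satisfies

$$\Big\|\sum_{t\in R}B_t+pa\Big\|^2\le(1+3\eta)r+2pr+r\le(2+5\eta)r. \tag{8}$$

*Part (b), lower bound.* Split $\Gamma_\eta$ into $k=\lceil\eta^2/p\rceil\le2\eta^2/p$ groups of nearly equal size. Because $p\Lambda=r/p$, each group has at most $C_1r/p$ elements, where $C_1\ge1$ depends only on $\eta$. For each nonempty separated subset $R$ of a group with $|R|\le r$, put the following vectors in the family:

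- the vector $\sum_{t\in R}B_t+pa$;
- the vectors $\sum_{t\in R}x_tB_t$, where $x$ runs through a $1/2$-net of the unit sphere of $\mathbb R^R$ with at most $5^r$ elements.

The family has at most $k(eC_1/p)^r6^r\le(C/p)^{r+1}$ members.

Suppose one of these sets has $\sum_{t\in R}\phi(t)^2\ge8p$. Some net point has inner product at least $7/8$ with the normalized vector $(\phi(t))_{t\in R}$. The corresponding member $g$ has $\langle g,w\rangle^2\ge4p$, and $\|g\|^2\le2$ by Lemma 4.3(c). Its efficiency is at least $2p$, as required. We may therefore assume

$$\sum_{t\in R}\phi(t)^2<8p\qquad\text{for all these sets }R. \tag{9}$$

In each group, repeatedly pick an element with largest $\phi$ among those not close to an earlier pick. Stop after $r$ picks or when no element is eligible. Let $v$ be the largest value of $\phi$ at an $r$th pick, with $v=0$ if no group has one.

Suppose $\phi(t')>v$, where $t'$ is the rounded version of $t$. Then $t'$ is close to some pick in its group. Otherwise it would have stayed eligible through an $r$th pick, forcing $\phi(t')\le v$. Assign $t$ to the first pick $s$ close to $t'$. Then $\phi(t')\le\phi(s)$, and the formula for the inner products gives $\langle B_s,B_t\rangle\ge\eta/2$.

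Since $\phi(s)=\sum_t\nu_t\langle B_s,B_t\rangle$, the indices assigned to $s$ have $\nu$-mass at most $2\phi(s)/\eta$. Using (5), (6) and (9),

$$1-\eta\le\sum_t\nu_t\phi(t')\le v\langle a,w\rangle+\frac2\eta\sum_{\text{picks }s}\phi(s)^2\le v\langle a,w\rangle+32\eta.$$

In particular $v>0$. Let $R$ consist of the $r$ picks in a group attaining $v$, and let $g=\sum_{t\in R}B_t+pa$. By (8),

$$\cos^2(g,w)\ge\frac{(rv+p\langle a,w\rangle)^2}{(2+5\eta)r}\ge\frac{4(1-33\eta)}{2+5\eta}\,p.$$

This is at least $(2-\delta)p$ for small $\eta$.

*Part (b), upper bound.* Let $\Pi$ be Poisson with intensity $\zeta=p\pi$. Its number of points has mean and variance $p\Lambda=r/p\ge C$. Put $\tau=\eta/\sqrt r$ and $G_j=\{\phi_j>\tau\}$. By (7), $\zeta(G_j)\le pr/\eta^2$. For large $C$ we have three estimates.

1. The expected number of sets of $r+1$ points lying in a common $G_j$ is at most
$$M\frac{(pr/\eta^2)^{r+1}}{(r+1)!}\le\frac1{Cp}\Big(\frac e{C\eta^2}\Big)^{r+1}\le\frac1C\cdot\frac rp.$$

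2. The expected number of close pairs, including pairs at the same location, is at most
$$\frac1\eta\sum_{s,t}\zeta_s\zeta_t\langle B_s,B_t\rangle=\frac{p^2\Lambda}{\eta}\le\frac1{C\eta}\cdot\frac rp.$$

3. Apply Lemma 4.4 to $\phi_j1_{G_j^c}$ with $v=p$ and $q=r+2$. Except with probability $Me^{r/\eta^2}p^{r+2}\le C^{-2}$,
$$\sum_{t\in\Pi\setminus G_j}\phi_j(t)\le p\langle g_j,a\rangle+3\eta\sqrt r\qquad\text{for all }j. \tag{10}$$

Delete one point from each set in estimate 1 and each pair in estimate 2. If $C$ is large, the inequalities of Markov and Chebyshev give a realization in which (10) holds and at least $(1-\eta)r/p$ points remain.

The remaining set $R$ is separated and has at most $r$ points in each $G_j$. Put $w=\sum_{t\in R}B_t$. Then $\|w\|^2\ge(1-\eta)r/p$. By (10) and (8),

$$\langle g_j,w\rangle\le\Big\langle g_j,\sum_{t\in R\cap G_j}B_t+pa\Big\rangle+3\eta\sqrt r\le\big(\sqrt{2+5\eta}+3\eta\big)\sqrt r.$$

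So $\max_j\cos^2(g_j,w)\le(2+\delta)p$ for small $\eta$. $\square$

**Corollary 2.1:** Let $N\to\infty$.

(a) Fix an integer $r\ge1$. If $M/\Lambda^{(r+1)/2}\to\infty$ and $M/\Lambda^{(r+2)/2}\to0$, then
$$e^*(M,N)\sim2\sqrt{r/\Lambda}\sim\sqrt{8r/\log N}.$$
For $r=1$, the family in Proposition 2.1(a) attains this value on a grid $\Gamma_\eta$ with at most $M$ elements.

(b) If $\log M/\log\Lambda\to\infty$ and $\log M=o(\Lambda)$, then
$$e^*(M,N)\sim\Big\{\frac{8\log M}{\Lambda\log(\Lambda/\log M)}\Big\}^{1/2}.$$

**Proof:** The first assertion of (a) is immediate from Theorem 2.3(b). For the second, take $\eta$ to be a large constant multiple of $\Lambda/M$.

For (b), put $r_0=2\log M/\log(\Lambda/\log M)$. Then $r_0\to\infty$ and $r_0=o(\Lambda)$. Fix $0<\eta<1$ and let $r=\lceil(1\pm\eta)r_0\rceil$. We have $\log(1/p)\sim\frac12\log(\Lambda/\log M)\to\infty$. So the logarithms of both thresholds in Theorem 2.3(b) are asymptotic to $(1\pm\eta)\log M$. Use the minus sign for the lower bound and the plus sign for the upper bound, and let $\eta,\delta\to0$. $\square$

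Thus the guarantee rises in steps. Once $M$ is much larger than $\log N$, further tuning values give no first order gain until $M$ reaches the order $\log^{3/2}N$.

We next select the bandwidth from the data. Extend the vectors of Proposition 2.1(a), for $t\in\Gamma_\eta$, to contrasts $\tilde g_t$ that are constant off $J$. Let $\hat\sigma^2$ be the sample variance of the responses off $J$, and put $T_t=\langle\tilde g_t,Y\rangle/(\hat\sigma\|\tilde g_t\|)$. Reject when $\max_tT_t$ exceeds the upper $\alpha/|\Gamma_\eta|$ quantile of Student's distribution with $n-2N-1$ degrees of freedom.

**Corollary 2.2:** Suppose the errors are normal. For every design, this test has level at most $\alpha$. Fix $\alpha$ and $\delta>0$, and let $N\to\infty$, $N=o(n)$ and $\eta=1/\log\Lambda$. Then the power tends to one uniformly over the $w\in\mathcal U_N$ with
$$\Delta^2\ge(1+\delta)\sqrt\Lambda\,\log\Lambda.$$

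**Proof:** The numerators involve the responses off $J$ only through their mean. So each $T_t$ has a noncentral $t$ distribution whose noncentrality is the efficacy of $\tilde g_t$. Bonferroni's inequality gives the level.

Since $|\Gamma_\eta|=\Lambda^{1+o(1)}$, the critical value is $(1+o(1))\sqrt{2\log\Lambda}$. By Proposition 2.1(a), some $T_t$ has positive noncentrality with square at least $(2-o(1))\Delta^2/\sqrt\Lambda$. $\square$

For comparison, take $w$ proportional to $a$, with equality in the condition on $\Delta$. Under the assumptions of Proposition 2.1(b), the largest absolute efficacy among all DS windows then tends to zero in probability.

**Remark 2.2: Scope.** Theorem 2.3 concerns families of linear statistics. For monotone means, Wei, Wainwright and Guntuboyina (2019) show that the likelihood ratio test attains the minimax order $\Delta^2\asymp\sqrt{\log N}$. Corollary 2.2 brings bandwidth selection within a factor $\log\log N$ of this order and does not improve on it.

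Two constants remain undetermined. At the transitions $M\asymp\Lambda^{j/2}$, $j=2,3,\dots$, we do not know the exact asymptotics of $e^*$. In Theorem 2.2 the two bounds differ by about $0.0025$.

## 3 Examples

The numbers in this section are evaluations of the preceding formulas.

### 3.1 Log-Concave Bumps

For $W=1_{[-1,1]}$, every symmetric local linear window has efficiency zero. The best window with $h=2\theta$ has efficiency $3/8$, and the optimal window has efficiency $4/9$. The kernel $K_0$ on $[-1,1]$ has efficiency $(1+\rho)/2\approx0.951$.

The "flat bump" in the examples of DS is a truncated Gaussian curve, so its shape is log-concave. Take any log-concave shape in (1), with $c=3$ and one-sided level $0.05$. Efficiency $e$ corresponds to limiting power $\Phi(3\sqrt e-1.645)$.

| Weight | Efficiency | Limiting power, rounded |
|---|---|---|
| Best DS window | at most $0.5$ | at most $0.68$ |
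| Tuned kernel $K_0$ | at least $0.9487$ | at least $0.90$ |
| $W$ itself | $1$ | $0.91$ |

### 3.2 Unimodal Bumps

Theorem 2.3 is asymptotic in $\log N$, so Proposition 2.1(a) is the better guide at practical sample sizes. The best single vector guarantees exactly $1/\Lambda$. Indeed $a$ achieves this value because $\|w\|\le\sum_t\nu_t=\langle a,w\rangle$, and (7) shows that no vector does better. The table omits the factor $\chi$.

| $N$ | Best single vector, approximately | Tuned kernel $K_1$, at least |
|---|---|---|
| $10^2$ | $0.23$ | $0.650$ |
| $10^4$ | $0.15$ | $0.560$ |
| $10^6$ | $0.11$ | $0.501$ |

For an equally spaced design, every local slope contrast is antisymmetric, so its efficiency on $\mathcal U_N$ is at most $1/(2\chi)$. Hence, for $N\le10^6$ and $N/n$ small enough, the tuned kernel $K_1$ has larger efficacy than every DS window at every $w\in\mathcal U_N$.

## 4 Appendix

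**Lemma 4.1:** In model (1), $\langle\psi_I,W\rangle\to0$ uniformly as $|I|\to\infty$, and Theorem 2.1(a) holds.

**Proof:** Put $f_n(s)=f(x_0+\theta s)/f(x_0)$, and let $m$ be the mean of $s$ under $f_n1_I$. Then

$$\mathrm{EFF}_n(I)=\frac c{\|W\|}\cdot\frac{\int_I(s-m)W(s)f_n(s)\,ds}{\{\int_I(s-m)^2f_n(s)\,ds\}^{1/2}}.$$

Fix $L\ge1$. Since $f_n\to1$ uniformly on $[-2L,2L]$, rescaling $I$ to unit length shows that the normalized function multiplying $W$ tends to $\psi_I$ in $L^2$, uniformly over $|I|\le2L$.

If $|I|>2L$, then $I$ contains $[0,L]$ or $[-L,0]$. On either interval the integral of $(s-m)^2$ is at least $L(m^2+L^2)/16$, and $f_n\ge1/2$ for large $n$. The numerator is $O(|m|+1)$. So $|\mathrm{EFF}_n(I)|\le CL^{-1/2}$ for large $n$, with $C$ independent of $I$ and $L$. The same bound holds with $f_n$ replaced by one. Let $n\to\infty$ and then $L\to\infty$. $\square$

**Lemma 4.2:** Let $f$ be as in Proposition 2.1(b). For a window containing $x_0$ and $k\ge2$ design points, consider $k\max_i(X_i-\bar X)^2/\sum_i(X_i-\bar X)^2$, computed from those points. The maximum $\Xi_n$ of this ratio over all such windows is $O_P(1)$.

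**Proof:** Let $d_i$ be the distance from $x_0$ to the $i$th point on one side. Apply the probability integral transform, and represent uniform order statistics by normalized partial sums of exponential variables. The strong law shows that, for large $C$,
$$\frac{i}{Cn}\le d_i\le\frac{Ci}{n}\qquad\text{for all }i\text{ and both sides},$$
with probability arbitrarily close to one, uniformly in $n$.

On this event the points of the window span at most $2Ck/n$, and one side contains $j\ge k/2$ of them. If $j<4C^2$, the ratio is at most $k\le8C^2$.

Otherwise put $j'=\lfloor j/(4C^2)\rfloor$. The first $j'$ points on that side have $d_i\le j/(4Cn)$, and the last $j'$ have $d_i\ge j/(2Cn)$. Pairing them shows that the sum of squares is at least $\frac12j'\{j/(4Cn)\}^2$. This is at least a positive constant times $k^3/n^2$, which bounds the ratio. $\square$

**Lemma 4.3:** In the notation of Sections 2.3 and 2.4:

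(a) $a_{\pm,i}^2\le\frac14\log\{i/(i-1)\}$ for $i\ge2$, and $\max(2,\frac12\log N)\le\Lambda\le2+\frac12\log N$.

(b) $\pi_t>0$, $\sum_t\pi_t=\Lambda$, and $\sum_t\pi_t\langle g,B_t\rangle^2\le\|g\|^2$ for every $g$.

(c) If $R$ is separated and $\eta\le1/3$, then $\|\sum_{t\in R}x_tB_t\|^2\le(1+3\eta)\sum_{t\in R}x_t^2$.

**Proof:**

Part (a): Write $a_{\pm,i}=\int_{i-1}^i(2\sqrt x)^{-1}dx$ and use the Cauchy–Schwarz inequality. Also $a_{\pm,1}=1$ and $a_{\pm,i}^2\ge1/(4i)$. Sum over $i$.

Part (b): The entries of $a$ are positive and strictly decreasing on each side, so $\pi_t>0$. Equation (5) with $w=a$ gives $\sum_t\pi_t=\Lambda$. The symmetric matrix $P=\sum_t\pi_tB_tB_t^{T}$ has nonnegative entries and satisfies $Pa=a$. Therefore
$$g^TPg\le\frac12\sum_{i,j\in J}P_{ij}\Big(g_i^2\frac{a_j}{a_i}+g_j^2\frac{a_i}{a_j}\Big)=\|g\|^2.$$

Part (c): Order the elements of $R$ on each side. Inner products multiply along this order, so elements $i$ places apart have inner product at most $\eta^i$. Every row sum of the Gram matrix is therefore at most $1+2\eta/(1-\eta)\le1+3\eta$. $\square$

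**Lemma 4.4:** Let $\Pi$ be a Poisson process with intensity $\zeta$ on a finite set. Suppose $0\le F\le\tau$ and $\sum_t\zeta_tF(t)^2\le v$, where $\tau>0$ and $0<v<1$. Then $Z=\sum_{t\in\Pi}F(t)$ satisfies, for every $q>0$,
$$P(Z>\mathrm EZ+q\tau)\le e^{1/\tau^2}v^q.$$

**Proof:** The function $(e^x-1-x)/x^2$ is increasing for $x>0$. So for $z>0$,
$$\log\mathrm Ee^{z(Z-\mathrm EZ)}=\sum_t\zeta_t\{e^{zF(t)}-1-zF(t)\}\le v\tau^{-2}e^{z\tau}.$$
Take $z=\tau^{-1}\log(1/v)$ and apply Markov's inequality. $\square$
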